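\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\fb}{\bar f}
\newcommand{\fh}{\widehat f}
\newcommand{\wh}{\widehat w}
\newcommand{\Uh}{\widehat U}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}[2]{\langle #1,#2\rangle}

\title{Optimal Rates for Smooth and Strongly Convex\\ Stochastic Optimization with Multiple Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

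\begin{abstract}
We consider minimizing one stochastic convex objective while $m$ others are kept below given thresholds. Mahdavi, Yang and Jin obtained the rate $O(1/\sqrt T)$ and asked whether smoothness or strong convexity can improve it. In high probability they cannot. For guarantees in expectation, we show that together they gain exactly a factor of order $\sqrt{\log T}$. If the solution has sensitivity at most $H$ to the thresholds, the minimax rate for each fixed $m\ge3$ is $1/\sqrt{T\log(2+T/H^4)}$, independently of the dimension. Every instance has a finite $H$. We then determine the local minimax risk of every instance at this scale, including the constant. With two constraints it is $(\sqrt2\beta\Delta+o(1))/\sqrt{T\log T}$, where $\beta=0.2801\ldots$ is Bernstein's constant from approximation theory and $\Delta$ is the diameter of the set of Lagrange multipliers, measured by the covariance of the noise.
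\end{abstract}

\section{Introduction}
A standard way to handle several stochastic objectives is to minimize one of them and impose thresholds on the rest. Mahdavi, Yang and Jin~\cite{myj} gave a primal-dual algorithm for this formulation with rate $O(1/\sqrt T)$ for Lipschitz convex objectives. They left open whether smoothness or strong convexity leads to a better rate. With one objective, strong convexity improves the rate to $1/T$. With several, the learner must also locate the boundary of the feasible set, and this can be done only to accuracy $1/\sqrt T$.

That observation settles the question for high probability guarantees. It does not settle it for the expected loss and the expected constraint values, which are the usual criteria in online learning with stochastic constraints~\cite{ynw,kimlee,yll}. There, errors of opposite signs cancel, so what matters is the \emph{bias} of the solution. The following examples show where bias comes from.

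\par\medskip\noindent\textbf{Two Bottlenecks.} A capacity $w$ must cover the average excess load on each of two lines. A random sign $z$ with unknown mean $y$ determines which line is busier:
\begin{equation}\label{eq:toy}
\min_{w\in\R}\; w+w^2/2\quad\text{subject to}\quad \E[z-w]\le0,\quad \E[-z-w]\le0 .
\end{equation}
The solution is $|y|$. A learner that is feasible on average must have $\E\wh\ge|y|$ for all $y$. Since $\E\wh$ is a polynomial in $y$, it must overshoot near the balanced case $y=0$.

\par\medskip\noindent\textbf{Degenerate Resource Allocation.} More generally, consider a convex cost and budgets $\E[A(\xi)w-b(\xi)]\le0$. If several budgets with linearly dependent rows run out together, their shadow prices need not be unique. The optimal cost then has a kink as a function of the budgets, as in \eqref{eq:toy}.

\medskip
We first show that the rate $1/\sqrt T$ persists if we ask for high probability, drop smoothness, or solve the empirical problem. We then give an algorithm that is exactly feasible in expectation and has excess loss $O(1/\sqrt{T\log T})$ on every smooth and strongly convex instance with a strictly feasible point, however degenerate. It accepts a polynomially larger variance in return for a logarithmically smaller bias. Our lower bounds show that no further gain is possible. Theorem~\ref{thm:minimax} gives the minimax rate jointly in $T$ and the sensitivity of the solution. Theorem~\ref{thm:local} gives the exact constant around each instance. For \eqref{eq:toy} near $y=0$, the optimal excess loss is asymptotic to $0.792\ldots/\sqrt{T\log T}$.

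Finally, we relate these results to earlier work. Yu, Neely and Wei~\cite{ynw} obtained $O(\sqrt T)$ expected regret and cumulative violation, and Kim and Lee~\cite{kimlee} removed the violation. For strongly convex losses, Yu, Lee and Lee~\cite{yll} obtained $O(\log T)$ regret with $O(\sqrt T\log T)$ violation. These works allow adversarial nonsmooth losses, and none makes both quantities $o(\sqrt T)$. Abronin, Gasnikov and Dvinskikh~\cite{agd} showed that $\Omega(\epsilon^{-2})$ samples remain necessary under strong convexity when one takes the expectation of the \emph{positive part} of the violation. Shapiro~\cite{shapiro} identified the role of the multiplier set in the limit law of the empirical optimal value. Duchi and Ruan~\cite{duchiruan} developed local minimax theory for known constraints.

Our tools come from the estimation of nonsmooth functionals. It is known that such functionals admit no unbiased estimators and that small bias forces large variance~\cite{doss,hirano}. The idea of estimating a smooth approximation instead goes back to Lepski, Nemirovski and Spokoiny~\cite{lns}. Cai and Low~\cite{cailow} found Bernstein's constant in the estimation of the $\ell_1$ norm of a high-dimensional normal mean. Our estimator is a variant of a deconvolution kernel~\cite{stefanski}, and complex analysis was used for statistical lower bounds in~\cite{psw}. In~\cite{lns,cailow}, the extra variance is absorbed by averaging over many coordinates. Here the output is a decision that must satisfy unknown nonlinear constraints, and the curvature of the objectives determines how much variance it can carry.

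\par\medskip\noindent\textbf{Outline} Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:limits} describes three situations in which the rate stays at $1/\sqrt T$. Section~\ref{sec:main} contains the algorithm, the main theorems and their proofs. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notation} Norms are Euclidean unless marked otherwise, logarithms are natural, $[m]=\{1,\dots,m\}$ and $\sigma=T^{-1/2}$. The letters $c,C$ denote positive constants that depend only on $m$ and the parameter $L$ below. They do not depend on the dimension. Constants $C_P$ may depend on the instance $P$.

Let $\cE_k$ be the class of real or vector valued \emph{band-limited} functions on $\R^k$. These are the continuous functions of polynomial growth whose distributional Fourier transform is supported in the closed unit ball. By the Paley--Wiener--Schwartz theorem~\cite[Theorem 7.3.1]{hormander}, they are exactly the functions with an entire extension bounded by a constant times $(1+\|\zeta\|)^Ne^{\|\mathrm{Im}\,\zeta\|}$ for some $N$. Bernstein's constant is
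\begin{equation}\label{eq:beta}
\beta=\inf_{G\in\cE_1}\ \sup_{t\in\R}\big|G(t)-|t|\big|=0.280169\ldots
\end{equation}
It equals the limit of $n$ times the error of the best degree-$n$ approximation of $|t|$ on $[-1,1]$. See~\cite{lubinsky} for this identity of Bernstein and~\cite{varga} for the value. Our proofs use only that $\beta>0$.

\paragraph{Statement of the Problem} An instance $P$ is a distribution over tuples $(f^0,\dots,f^m)$ of functions on $\R^d$. We write $\fb_i=\E f^i$ and absorb the thresholds into the functions. As in~\cite{myj}, the target is
\[
w_*=\arg\min\{\fb_0(w):\ \fb_i(w)\le0,\ i\in[m]\}.
\]
\begin{assumption}\label{ass:main}
Let $L\ge2$. Almost surely, every $f^i$ is convex with an $L$-Lipschitz gradient, $|f^i(0)|\le L$, $\|\nabla f^i(0)\|\le L$, and $f^0$ is $1/L$-strongly convex. There is a point $w_s$, unknown to the learner, with $\|w_s\|\le L$ and $\fb_i(w_s)\le-1/L$ for $i\in[m]$.
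\end{assumption}
An algorithm receives $T$ independent tuples and returns $\wh\in\R^d$, possibly using its own randomness. Its \emph{excess} is $\E\fb_0(\wh)-\fb_0(w_*)$ and its \emph{violation} is $\max_{i\in[m]}\E\fb_i(\wh)$. For a class $\cP$ of instances, let
\[
\cR_T(\cP)=\inf\Big\{\sup_{P\in\cP}\ \text{excess}\ :\ \text{algorithms whose violation is at most $0$ on every $P\in\cP$}\Big\}.
\]
By Jensen's inequality, $\cR_T(\cP)\ge0$.

For $u\in\R^m$ with $\|u\|\le1/(2L)$, let $w_*(u)$ and $V(u)$ be the solution and value of the problem with constraints $\fb_i(w)+u_i\le0$. The point $w_s$ has slack $1/(2L)$ in this problem. Strong convexity and $\|\nabla\fb_0(w_s)\|\le2L^2$ give $\fb_0(w_s)-\min\fb_0\le2L^5$. Hence $\|w_*(u)\|\le C$, and Lagrange multipliers $\lambda$ exist and satisfy $\|\lambda\|_1\le4L^6$. With $\Gamma=4L^6+1$, evaluating the Lagrangian at $w_*$ gives
\begin{equation}\label{eq:Vlip}
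V(u)\le V(0)+\Gamma\|u\|.
\end{equation}
For $H\ge1$, let $\cP(H)$ be the class of instances that satisfy Assumption~\ref{ass:main} and
\[
\|w_*(u)-w_*\|\le H\|u\|\qquad\text{for all }\|u\|\le1/(2L).
\]
This condition permits dependent constraint gradients and nonunique multipliers. Indeed, every instance satisfying Assumption~\ref{ass:main} lies in some $\cP(H)$ (Lemma~\ref{lem:lp}).

\section{Standard Approaches and their Limitations}\label{sec:limits}
The negative results of this section are elementary. They explain both our choice of criterion and the design of the algorithm in Section~\ref{sec:main}.

\subsection{High Probability Guarantees and Nonsmooth Objectives}
Part (i) below is the usual two-point argument.
\begin{prop}\label{prop:limits}
Let $d=m=1$ and $f^1(w)=z-w$, where $z\in\{\pm1\}$ has mean $y\in\{0,\sigma/4,\sigma/2\}$.
\begin{enumerate}
\item[(i)] If $f^0(w)=w+w^2/2$, no algorithm makes both $\fb_0(\wh)-\fb_0(w_*)$ and $\fb_1(\wh)$ smaller than $\sigma/4$ with probability $2/3$ for each $y$.
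\item[(ii)] If $f^0(w)=|w|+w^2/2$, every algorithm has excess or violation at least $\sigma/24$ for some $y$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Success requires $\wh<\sigma/4$ when $y=0$ and $\wh>\sigma/4$ when $y=\sigma/2$. The two sample laws have total variation distance at most $\frac12\sqrt{(1+\sigma^2/4)^T-1}<1/3$.

(ii) Let $t=\sigma/4$ and $p(y)=\E_y|\wh|$. If all errors are at most $t/6$, then $p(0)\le t/6$, $p(t)\ge5t/6$ and $p(2t)\le19t/6$. Since $(1+tz)^2\le(1+2t^2)(1+2tz)$, Cauchy--Schwarz gives $p(t)^2\le e^{1/8}p(0)p(2t)$. This yields $25\le19e^{1/8}$, which is false.
\end{proof}

\subsection{Optimization with Estimated Objective Functions}
In example \eqref{eq:toy}, solving the empirical problem returns $|T^{-1}\sum_tz_t|$. At $y=0$ its excess has order $1/\sqrt T$. The next lemma isolates the source of this error. Up to second order terms, estimating the functions only shifts the thresholds.

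Call $(g_0,\dots,g_m)$ a \emph{$(u,\zeta)$-perturbation} of $P$ if the $g_i$ are convex with $L$-Lipschitz gradients, $g_0$ is $1/L$-strongly convex, and
\[
g_i(w_*)=\fb_i(w_*)+u_i,\qquad\|\nabla g_i(w_*)-\nabla\fb_i(w_*)\|\le\zeta\qquad(0\le i\le m).
\]
We always add a constant to $g_0$ so that $u_0=0$, and we write $u=(u_1,\dots,u_m)$. The differences $e_i=g_i-\fb_i-u_i$ satisfy
\begin{equation}\label{eq:e}
|e_i(w)|\le\zeta\|w-w_*\|+L\|w-w_*\|^2,\qquad\|\nabla e_i(w)\|\le\zeta+2L\|w-w_*\|.
\end{equation}

\begin{lemma}\label{lem:plug}
Let $g$ be a $(u,\zeta)$-perturbation of $P\in\cP(H)$, and let $r=H\|u\|+\zeta$. The minimizer $W$ of $g_0+\Gamma\max(0,g_1,\dots,g_m)$ satisfies
\[
\|W-w_*\|\le Cr,\qquad\fb_i(W)\le-u_i+Cr^2\quad(i\in[m]),\qquad\fb_0(W)\le V(0)+\Gamma\|u\|+Cr^2 .
\]
\end{lemma}
\begin{proof}
Suppose first that $\|u\|\le1/(2L)$. Let $w'=w_*(u)$, let $\lambda$ be a multiplier of the shifted problem, and put $\ell=g_0+\sum_i\lambda_ig_i$. Since $\|w'-w_*\|\le r$, the optimality conditions and \eqref{eq:e} give
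\[
|g_0(w')-V(u)|\le Cr^2,\quad|\ell(w')-V(u)|\le Cr^2,\quad\|\nabla\ell(w')\|\le Cr,\quad g_i(w')\le Cr^2\quad(i\in[m]).
\]
Let $\pi=\max(0,g_1(W),\dots,g_m(W))$. Strong convexity of $\ell$, the bound $\|\lambda\|_1\le\Gamma-1$, and the minimality of $W$ give, in this order,
\[
V(u)-Cr^2-Cr\|W-w'\|+\frac{\|W-w'\|^2}{2L}+\pi\ \le\ \ell(W)+\pi\ \le\ g_0(W)+\Gamma\pi\ \le\ V(u)+Cr^2 .
\]
Thus $\|W-w'\|\le Cr$, $\pi\le Cr^2$ and $g_0(W)\le V(u)+Cr^2$. The claims follow from \eqref{eq:e} at $W$ and \eqref{eq:Vlip}.

If $\|u\|>1/(2L)$, then $1\le Cr$. The penalized objective is strongly convex and has a subgradient of norm at most $Cr$ at $w_*$, so $\|W-w_*\|\le Cr$. The other claims follow from smoothness, since $\|u\|\le r\le Cr^2$.
\end{proof}

\section{A Bias-Corrected Algorithm and its Optimality}\label{sec:main}
By Lemma~\ref{lem:plug}, only $m$ numbers need correcting, whatever the dimension. We use half of the sample to compute a solution $W(v)$ for every possible correction $v$ of the thresholds. An average of $W(v)$ over a window of width $1/\omega$ around the right correction has error $O(1/\omega)$, by convexity. We cannot locate this window when $1/\omega\ll\sigma$. However, if its shape is band-limited, the other half of the sample gives a nearly unbiased estimate of the average.

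To define this estimate, let $\varphi(v)=\int\psi(\nu)e^{\ii\dd\nu v}d\nu$, where $\psi$ is a real, even, smooth and compactly supported function on $\R^k$. For a bounded measurable $U:\R^k\to\R^d$ with bounded support, put
\[
U_\omega(\theta)=\int U(\theta-v/\omega)\varphi(v)\,dv=\int A(\nu)e^{\ii\omega\dd\nu\theta}d\nu,\qquad A(\nu)=\omega^k\psi(\nu)\int U(v)e^{-\ii\omega\dd\nu v}dv .
\]
Given samples $\xi_1,\dots,\xi_n$ with mean $\theta$, we estimate $U_\omega(\theta)$ by
\begin{equation}\label{eq:est}
\Uh=\mathrm{Re}\int A(\nu)\prod_{t=1}^n\Big(1+\frac{\ii\omega\dd\nu{\xi_t}}n\Big)d\nu .
\end{equation}
We call $\varphi$ a \emph{window} if it is a probability density and $\psi$ is supported in the unit ball. An example is the normalized square of the Fourier transform of an even bump supported in the ball of radius $1/2$.

\begin{algorithm}[t]
\caption{Bias-Corrected Optimization with Multiple Objectives}\label{alg}
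\begin{algorithmic}[1]
\STATE \textbf{INPUT}: sample size $T$, sensitivity bound $H$, a fixed window $\varphi$ on $\R^m$
\STATE Set $n=\lfloor T/2\rfloor$, $K=\frac14\log(T/H^4)$, $\omega=\sqrt{nK}/B$, $D=K\sigma$, $\tau=C_1\sigma/\sqrt K$
\STATE Let $\fh_i=\frac1n\sum_{t=1}^nf_t^i$ and, for $v\in\R^m$,
\[
W(v)=\arg\min_w\ \fh_0(w)+\Gamma\max\Big(0,\ \max_{i\in[m]}\big(\fh_i(w)+v_i+\tau\big)\Big)
\]
\STATE Set $w_0=W(0)$ and $\xi_t=\big(f^i_{n+t}(w_0)-\fh_i(w_0)\big)_{i\in[m]}$ for $t\in[n]$
\STATE Set $U(v)=W(v)-w_0$ if $\|v\|\le D$, and $U(v)=0$ otherwise
\STATE Return $\wh=w_0+\Uh$, with $\Uh$ given by \eqref{eq:est}
\end{algorithmic}
\end{algorithm}

The procedure is stated as Algorithm~\ref{alg}. Strong convexity gives $\|W(v)\|\le L^2(1+\Gamma)$, so $\|\xi_t\|\le B$ for a constant $B=B(L,m)\ge1$. The constant $C_1$ is fixed in the proof.

\begin{thm}\label{thm:minimax}
Fix $L\ge2$ and $m\ge3$. For all $d\ge2$, $H\ge3$ and $T\ge T_0(L,m)$,
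\[
\frac{c}{\sqrt{T\log(2+T/H^4)}}\ \le\ \cR_T(\cP(H))\ \le\ \frac{C}{\sqrt{T\log(2+T/H^4)}} .
\]
The lower bound also holds for the worst case of the larger of excess and violation, for any algorithm. The upper bound holds for every $m\ge1$, and Algorithm~\ref{alg} attains it once $T/H^4$ exceeds a constant. For $m=2$, the lower bound holds with $\log T$ in place of $\log(2+T/H^4)$.
\end{thm}

\begin{remark}
For $m\ge3$, the rate $1/\sqrt T$ can therefore be improved on $\cP(H)$ if and only if $H=o(T^{1/4})$. The improvement never exceeds a factor of order $\sqrt{\log T}$. The hard instances have a known quadratic objective and linear constraints with known normals.
\end{remark}

We next determine which instances are hard, and how hard they are. Fix $P$ satisfying Assumption~\ref{ass:main} and consider its neighborhood
\[
\cN_T(P)=\{Q\ll P:\ |dQ/dP-1|\le\rho\},\qquad\rho=(\log T)^2/\sqrt T .
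\]
The radius is much larger than $\sigma$, so knowing the center does not reveal the constraint levels at the relevant scale.

Let $I=\{i\in[m]:\fb_i(w_*)=0\}$ and $a_i=\nabla\fb_i(w_*)$. The multipliers form the nonempty compact polytope $\Lambda=\{\lambda\in\R_+^I:a_0+\sum_{i\in I}\lambda_ia_i=0\}$. Define
\[
\Delta(P)^2=\max_{\lambda,\lambda'\in\Lambda}\mathrm{Var}\Big(\sum_{i\in I}(\lambda_i-\lambda_i')f^i(w_*)\Big).
\]
The vector $(f^i(w_*))_{i\in I}$ is bounded and centered. Write it as $Sz$, where $S$ has full column rank $k$ and rows $s_i$, and $z\in\R^k$ is bounded and centered with identity covariance. By linear programming duality,
\begin{equation}\label{eq:lp}
h(y):=\max_{\lambda\in\Lambda}\dd\lambda{Sy}=\min_x\{\dd{a_0}x:\ \dd{a_i}x+\dd{s_i}y\le0,\ i\in I\}.
\end{equation}
Let $\kappa(P)$ be the price of solving this parametric program by a band-limited rule. That is, $\kappa(P)$ is the infimum of all $b$ for which some $X:\R^k\to\R^d$ in $\cE_k$ satisfies
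\begin{equation}\label{eq:kappa}
\dd{a_i}{X(y)}+\dd{s_i}y\le0\quad(i\in I),\qquad\dd{a_0}{X(y)}\le h(y)+b\qquad\text{for all }y\in\R^k .
\end{equation}
If $k=0$, we set $\kappa(P)=0$.

\begin{thm}\label{thm:local}
For every instance $P$ satisfying Assumption~\ref{ass:main},
\[
\lim_{T\to\infty}\sqrt{T\log T}\ \cR_T(\cN_T(P))=\sqrt2\,\kappa(P).
\]
Moreover, $\beta\Delta(P)\le\kappa(P)\le C_m\Delta(P)$, where $C_m$ depends only on $m$. If $\Lambda$ is a point or a segment, which is always the case for $m\le2$, then $\kappa(P)=\beta\Delta(P)$.
\end{thm}
Thus the local rate is $1/\sqrt{T\log T}$ precisely when two multipliers weight the noise differently. The smoothness and strong convexity parameters do not enter the constant. In example \eqref{eq:toy} with $y=0$, we have $\Delta=2$ and the limit is $2\sqrt2\beta$.

\subsection{Convergence Analysis}
We prove the two upper bounds here. Both rest on the following bounds for the estimator \eqref{eq:est}.

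\begin{lemma}\label{lem:est}
Suppose $\psi$ and $U$ vanish outside the balls of radius $R$ and $D$, respectively. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with mean $\theta$ and $\E\dd\nu{\xi_1}^2\le B^2\|\nu\|^2$ for all $\nu$. Put $K=R^2B^2\omega^2/n$ and $M=\int\|A(\nu)\|d\nu$. Then $M\le C_\varphi(\omega D)^k\sup\|U\|$, and
\[
\|U_\omega(\theta)\|\le M,\qquad\E\|\Uh\|^2\le M^2e^K,\qquad\|\E\Uh-U_\omega(\theta)\|\le Me^{K/2}K\|\theta\|^2/B^2 .
\]
\end{lemma}
\begin{proof}
The bounds on $M$ and $U_\omega$ follow from the definitions. Let $Z(\nu)$ be the product in \eqref{eq:est}. For $\|\nu\|\le R$, independence gives
\[
\E|Z(\nu)|^2=\big(1+\omega^2\E\dd\nu{\xi_1}^2/n^2\big)^n\le e^K .
\]
Minkowski's inequality then bounds $\E\|\Uh\|^2$. With $a=\omega\dd\nu\theta/n$, we have $\E Z(\nu)=(1+\ii a)^n$, and so $|1+\ii a|^n\le e^{K/2}$. Therefore
\[
|(1+\ii a)^n-e^{\ii an}|\le n\,|1+\ii a-e^{\ii a}|\,e^{K/2}\le na^2e^{K/2}\le e^{K/2}K\|\theta\|^2/B^2 .
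\]
Integrating against $\|A(\nu)\|$ bounds the bias.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
We first analyze Algorithm~\ref{alg} for $K\ge1$ and an arbitrary margin $\tau\in[0,D]$. The constants below do not depend on $\tau$. Note that $H^2\sigma=e^{-2K}$. Define
\[
\theta_*=\big(\fb_i(w_*)-\fh_i(w_*)\big)_{i\in[m]},\quad\zeta=\max_{0\le i\le m}\|\nabla\fh_i(w_*)-\nabla\fb_i(w_*)\|,\quad r=H\big((1+\sqrt m)D+\|\theta_*\|\big)+\zeta .
\]
An average of $n$ independent bounded centered vectors has $L^8$ norm $O(n^{-1/2})$ in any dimension. This follows from the second moment bound and McDiarmid's inequality. Hence
\[
(\E\|\theta_*\|^8)^{1/8}\le C\sigma,\qquad(\E r^8)^{1/8}\le CHK\sigma .
\]
For $\|v\|\le D$, Lemma~\ref{lem:plug} with $u=v+\tau\one-\theta_*$ gives $\|W(v)-w_*\|\le Cr$ and
\begin{equation}\label{eq:Wv}
\fb_i(W(v))\le-\tau+\|v-\theta_*\|+Cr^2,\qquad\fb_0(W(v))-V(0)\le C\big(\tau+\|v-\theta_*\|+r^2\big).
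\end{equation}

Given the first half of the sample, the $\xi_t$ are i.i.d.\ with mean $\theta=(\fb_i(w_0)-\fh_i(w_0))_{i\in[m]}$. By \eqref{eq:e}, $\|\theta-\theta_*\|\le Cr^2$. Since $H^2K^2\sigma^2=K^2e^{-2K}\sigma$, we obtain $\E r^2\le C\sigma/\sqrt K$ and $(\E\|\theta\|^4)^{1/4}\le C\sigma$.

Let $\epsilon$ be independent of the sample, with density $\varphi$. Put $v=\theta-\epsilon/\omega$, and let $v'=v$ if $\|v\|\le D$ and $v'=0$ otherwise. Then $\bar w:=w_0+U_\omega(\theta)=\E_\epsilon W(v')$, and
\[
\E\|v'-\theta_*\|\le\frac{\E\|v\|^2}D+\frac{\E\|\epsilon\|}\omega+C\,\E r^2\le\frac{C\sigma}{\sqrt K}.
\]
Jensen's inequality and \eqref{eq:Wv} now give
\begin{equation}\label{eq:wbar}
\E\fb_i(\bar w)\le-\tau+C\sigma/\sqrt K\quad(i\in[m]),\qquad\E\fb_0(\bar w)-V(0)\le C(\tau+\sigma/\sqrt K).
\end{equation}

It remains to pass from $\bar w$ to $\wh$. Apply Lemma~\ref{lem:est} given the first half, with $R=1$ and $M\le CK^{3m/2}r$. Since $\|\bar w\|\le C$, smoothness gives, for $0\le i\le m$,
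\begin{align*}
\E[\fb_i(\wh)-\fb_i(\bar w)]&\le C\,\E\big[Me^{K/2}K\|\theta\|^2+M^2e^K\big]\\
&\le CK^{3m+2}\big(e^{K/2}H\sigma^3+e^KH^2\sigma^2\big)\le CK^{3m+2}e^{-K}\sigma\le C\sigma/\sqrt K .
\end{align*}
Together with \eqref{eq:wbar}, this bounds the violation by $-\tau+C_1\sigma/\sqrt K$ for a constant $C_1$. The choice $\tau=C_1\sigma/\sqrt K$ is at most $D$ once $K\ge K_1:=\max(1,C_1^{2/3})$. It gives violation at most $0$ and excess at most $C\sigma/\sqrt K$, as required.

If $K<K_1$, we need only an excess of $C\sigma$, and we use~\cite[Theorem 1]{myj}. That theorem assumes that the sampled Lagrangian gradients are bounded over a ball containing the solution, and that the dual caps exceed the multipliers by a constant. It states that, for every $\delta$, with probability $1-(2m+1)\delta$, the suboptimality and all constraint values of the primal-dual output are at most $C\sigma(1+\sqrt{\log(1/\delta)})$. Apply it with caps $\Gamma$ to the constraints $\fb_i+\tau\le0$, where $\sqrt m\,\tau\le1/(2L)$, and integrate the tail. The violation is at most $-\tau+C_2\sigma$, with $C_2$ independent of $\tau$. Take $\tau=C_2\sigma$ and use \eqref{eq:Vlip}.
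\end{proof}

For Theorem~\ref{thm:local} we need a standard perturbation fact, in the spirit of Robinson~\cite{robinson}. Let $p=w_s-w_*$. By convexity,
\begin{equation}\label{eq:slater}
\dd{a_i}p\le-1/L\qquad(i\in I).
\end{equation}

\begin{lemma}\label{lem:lp}
Let $P$ satisfy Assumption~\ref{ass:main}. If $g$ is a $(u,\zeta)$-perturbation of $P$ and $r=\|u\|+\zeta$ is small enough in terms of $P$, then
\[
\Big|\min\{g_0(w):g_i(w)\le0,\ i\in[m]\}-V(0)-\max_{\lambda\in\Lambda}\sum_{i\in I}\lambda_iu_i\Big|\le C_Pr^2 .
\]
Moreover, $P\in\cP(H)$ for some finite $H$.
\end{lemma}
\begin{proof}
Let $\lambda$ attain the maximum, and call its value $h_u$. The strongly convex function $g_0+\sum_i\lambda_ig_i$ has value $V(0)+h_u$ and gradient norm at most $C\zeta$ at $w_*$. Weak duality gives the lower bound.

The program $\min\{\dd{a_0}x:\dd{a_i}x+u_i\le0,\ i\in I\}$ has value $h_u$. Hoffman's bound~\cite{hoffman} says that the distance to a nonempty polyhedron is at most the constraint residual times a constant depending only on the matrix. Applied at the origin, it gives an optimal $x$ with $\|x\|\le C_P\|u\|$. By \eqref{eq:slater} and smoothness, $w_*+x+C'r^2p$ is feasible for $g$ if $C'$ is a large enough constant and $r$ is small. Its objective value is at most $V(0)+h_u+C_Pr^2$.

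Finally, take $g_i=\fb_i+u_i$. The strongly convex function $\fb_0+\sum_i\lambda_i\fb_i$ has minimum $V(0)$ at $w_*$. At $w_*(u)$ it is at most $V(u)-h_u\le V(0)+C_P\|u\|^2$. So $\|w_*(u)-w_*\|\le C_P\|u\|$ for small $u$. For the remaining $u$, use $\|w_*(u)\|\le C$.
\end{proof}

For $Q\in\cN_T(P)$, let $g_i=\E_Qf^i$ and $y=\E_Qz$. Then $\|y\|\le\rho$, and $g$ is a $(u,\zeta)$-perturbation with $\|u\|+\zeta\le C\rho$ and $u_i=\dd{s_i}y$ for $i\in I$. With our normalization of $g_0$, Lemma~\ref{lem:lp} shows that the optimal value under $Q$ is
\begin{equation}\label{eq:optQ}
V(0)+h(y)+O(\rho^2).
\end{equation}
Asymptotic notation in the proof of Theorem~\ref{thm:local} is uniform in $Q$ and may depend on $P$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:local}]
Let $X$ and $b$ satisfy \eqref{eq:kappa}, and fix $\eta\in(0,1/2)$. Choose $\psi$ equal to $(2\pi)^{-k}$ near the unit ball and supported in the ball of radius $1+\eta$. Then $X*\varphi=X$. Define $K$ and $\omega$ by
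\[
K=(\tfrac12-\eta)\log T=(1+\eta)^2(1+\rho)\,\omega^2/T .
\]
Let $U(v)=X(\omega v)/\omega$ for $\|v\|\le2\rho$, and $U(v)=0$ otherwise. In the integral defining $U_\omega(y)$, the truncation affects only points with $\|v\|\ge\omega\rho\ge\|\omega y\|$. Here $\omega\rho\to\infty$, $X$ grows polynomially and $\varphi$ decays faster than any polynomial. Hence $\omega U_\omega(y)=X(\omega y)+o(1)$.

Apply Lemma~\ref{lem:est} to the $T$ samples of $z$, with $R=1+\eta$ and $B^2=1+\rho$. We have $M\le\sigma(\log T)^{O(1)}$, so
\[
\E\|\Uh\|^2\le T^{-1/2-\eta}(\log T)^{O(1)}=o(1/\omega),\qquad\omega\,\E\Uh=X(\omega y)+o(1).
\]
Return $\wh=w_*+\Uh+\eta p/\omega$. (If $k=0$, take $\Uh=0$ and $b=0$.) By smoothness, \eqref{eq:kappa}, \eqref{eq:slater} and the positive homogeneity of $h$,
\[
\E g_i(\wh)\le\frac{-\eta/L+o(1)}\omega\quad(i\in I),\qquad\E g_0(\wh)\le V(0)+h(y)+\frac{b+\eta\dd{a_0}p+o(1)}\omega .
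\]
For $i\in[m]\setminus I$, $\E g_i(\wh)$ tends to $\fb_i(w_*)<0$. So the violation is negative for large $T$. By \eqref{eq:optQ}, the excess is at most $(b+\eta\dd{a_0}p+o(1))/\omega$. Letting $\eta\to0$ and $b\to\kappa(P)$ bounds the limit superior by $\sqrt2\kappa(P)$.
\end{proof}

\subsection{Lower Bounds}
Strong convexity forces any accurate algorithm to have a small second moment. The next lemma shows that its mean output is then band-limited in the limit. Let $z$ be a bounded function of the sample that is centered with identity covariance under $P$. Write $\E_y$ for expectation when the samples are drawn from $dP_y=(1+\dd yz)\,dP$.

\begin{lemma}\label{lem:band}
Consider a sequence of triples $(T,K,Y)$, where $Y$ is a real, possibly randomized statistic of $T$ samples, $K\to\infty$ and $K\sigma\to0$. Let $\omega=\sqrt{TK}$ and $F(y)=\omega\,\E_{y/\omega}Y$. Suppose that, for a fixed $C_0\ge1$,
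\[
\E_{y/\omega}Y^2\le e^K/T\quad\text{and}\quad|F(y)|\le C_0(1+\|y\|)\qquad\text{for all }\|y\|\le K^{3/2}.
\]
Then a subsequence of the functions $F$ converges locally uniformly to a member of $\cE_k$.
\end{lemma}
\begin{proof}
The mean $\E_yY=\E_0[Y\prod_t(1+\dd y{z_t})]$ is a polynomial, so it is defined for complex $y$. For real $y,y'$ with $\|y\|\le K\sigma$, Cauchy--Schwarz under $P_y$ gives
\[
|\E_{y+\ii y'}Y|^2\le\E_yY^2\cdot\Big(1+\E_0\frac{\dd{y'}z^2}{1+\dd yz}\Big)^T\le\frac{e^K}T\exp\big((1+o(1))T\|y'\|^2\big).
\]
After rescaling, $|F(x+\ii x')|^2\le K\exp(K+(1+o(1))\|x'\|^2/K)$ for $\|x\|\le K^{3/2}$. Hence there are numbers $\gamma\ge1$ with $\gamma\to1$ such that
\[
|F(x+\ii x')|\le e^{\gamma K}\qquad\text{for }\|x\|\le K^{3/2},\ \|x'\|\le K .
\]

Let $N=K^{3/2}/2$. Fix a real $x$ with $\|x\|\le N$ and a real unit vector $e$. The function
\[
G(\zeta)=\frac{F(x+\zeta e)}{2C_0(1+\|x\|)(\zeta+\ii)}
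\]
is holomorphic on the rectangle $|\mathrm{Re}\,\zeta|\le N$, $0\le\mathrm{Im}\,\zeta\le K$. We have $\log|G|\le0$ on the bottom side and $\log|G|\le\gamma K$ on the other three sides. Since $\cos1>1/2$, the inequality
\[
\log|G(\zeta)|\le\gamma\,\mathrm{Im}\,\zeta+2\gamma K\,\frac{\cosh(\mathrm{Re}\,\zeta/K)\cos(\mathrm{Im}\,\zeta/K)}{\cosh(N/K)}
\]
holds on the boundary. Its left side is subharmonic and its right side is harmonic, so it holds inside as well. At $\zeta=\ii s$, the last term is at most $2\gamma K/\cosh(\sqrt K/2)\to0$. Thus, far enough along the sequence,
\[
|F(x+\ii se)|\le3C_0(1+\|x\|)(1+s)e^{\gamma s}\qquad\text{for all }\|x\|\le N,\ 0\le s\le K,\ \|e\|=1 .
\]
By Montel's theorem, a subsequence converges locally uniformly on $\mathbb C^k$. The limit is entire and satisfies the same bound with $\gamma=1$, so it lies in $\cE_k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
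Let $\alpha\in(0,1]$, and let $z\in\{\pm1\}$ have mean $y$. For $w=(w_1,w_2)$, define
\[
f^0=\tfrac\alpha2w_1+w_2+\tfrac12\|w\|^2,\qquad f^1=z-\alpha w_1-w_2,\qquad f^2=-z-\alpha w_1-w_2,\qquad f^3=-w_2 .
\]
Further coordinates enter only through $\|w\|^2$, and further constraints are the constant $-1$. Assumption~\ref{ass:main} holds with $w_s=(0,2)$.

The solution is the projection of $(-\alpha/2,-1)$ onto the wedge $\{w_2\ge0,\ \alpha w_1+w_2\ge|y|\}$. A shift $u$ translates this wedge by at most $3\|u\|/\alpha$. Translating a convex set moves the projection of a fixed point by at most the same distance, because the identity minus a projection is nonexpansive. So the instance lies in $\cP(3/\alpha)$. For $|y|\le\alpha^2/2$, the solution is the apex $(|y|/\alpha,0)$, where the two faces have multipliers $\frac12\pm|y|/\alpha^2$. The optimal value is $|y|/2+y^2/(2\alpha^2)$.

Put $K=\log(\alpha^2\sqrt T)$, assume $K>0$, and let $\omega=\sqrt{TK}$. Then $K\sigma\le e^K\sigma/2=\alpha^2/2$. Suppose an algorithm has excess and violation at most $b\ge0$ for all $|y|\le K\sigma$. Let $b'=b+K^2e^{-K}\sigma/2$, $m_1=\alpha\,\E_y\wh_1$ and $m_2=\E_y\wh_2$. Then
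\[
m_2\ge-b',\qquad m_1+m_2-|y|\ge-b',\qquad m_2+(m_1+m_2-|y|)+\E_y\|\wh\|^2\le2b' .
\]
Hence $m_2$ and $m_1+m_2-|y|$ both lie in $[-b',3b']$, and $\E_y\|\wh\|^2\le4b'$. The statistic $Y=\alpha\wh_1$ therefore satisfies
\begin{equation}\label{eq:Y}
\big|\E_yY-|y|\big|\le4b',\qquad\E_yY^2\le4\alpha^2b' .
\end{equation}

We claim that there is an absolute constant $K_0\ge1$ such that $K\ge K_0$ implies $b\ge\beta/(5\omega)$. Otherwise there is a sequence of counterexamples with $K\to\infty$. Along it, $K\sigma\to0$ because $K\le\frac12\log T$, and $\omega b'\le\beta/5+o(1)$. In particular $4b'\le\sigma$ eventually, so $\E_yY^2\le\alpha^2\sigma=e^K/T$. Regard $Y$ as a statistic of the signs $z_t$. By \eqref{eq:Y} and Lemma~\ref{lem:band}, some member of $\cE_1$ is uniformly within $4\beta/5$ of $|y|$. This contradicts \eqref{eq:beta}.

For $T\ge e^{2K_0}$, take $\alpha=\max(3/H,\,e^{K_0/2}T^{-1/4})\le1$. The instances lie in $\cP(H)$ and $K_0\le K\le C\log(2+T/H^4)$, which proves the bound. For $m=2$, delete $w_2$ and $f^3$, and take $\alpha=1$ and $w_s=2$. The same argument applies with $m_2=0$ and $K=\frac12\log T$.
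\end{proof}

For a general instance, we must also handle constraints that are active but carry no multiplier. Let $J=\{i\in I:\lambda_i>0\text{ for some }\lambda\in\Lambda\}$.

\begin{lemma}\label{lem:J}
The value $\kappa(P)$ is unchanged if the constraints in \eqref{eq:kappa} are imposed only for $i\in J$.
\end{lemma}
\begin{proof}
Every solvable linear program has an optimal primal-dual pair in which each constraint has either positive slack or a positive multiplier~\cite{gt}. Applied to \eqref{eq:lp} at $y=0$, this gives $q$ with $\dd{a_0}q=0$, $\dd{a_i}q\le0$ on $J$, and $\dd{a_i}q<0$ on $I\setminus J$. Add $C'(1+\|y\|^2)^Nq$ to $X$, with $C'$ and $N$ large. This enforces the constraints in $I\setminus J$ and preserves the other inequalities. Polynomials belong to $\cE_k$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:local}]
We may assume $k\ge1$. Suppose that, for infinitely many $T$, some algorithm has violation at most $0$ and excess at most $b_T=b/\sqrt{T\log T}$ on $\cN_T(P)$. We show that $b\ge\sqrt2\kappa(P)$.

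Put $K=\frac12\log T$, $\omega=\sqrt{TK}$ and $x=\wh-w_*$. For large $T$, the neighborhood contains $Q=P_y$ whenever $\|y\|\le K\sigma$, and $\E_Qz=y$. Let $\lambda\in\Lambda$ attain $h(y)$, and put $\ell=g_0+\sum_i\lambda_ig_i$. Then $\ell(w_*)=V(0)+h(y)$ and $\|\nabla\ell(w_*)\|=O(\rho)$. By feasibility and \eqref{eq:optQ}, $\E_y\ell(\wh)\le\ell(w_*)+b_T+O(\rho^2)$. For large $T$, strong convexity gives
\[
\E_y\|x\|^2=O(b_T+\rho^2)\le T^{-1/2}=e^K/T .
\]
Bound each $g_i$ below by its tangent at $w_*$. Replacing $\nabla g_i(w_*)$ by $a_i$ changes the expectation by $O(\rho T^{-1/4})=o(1/\omega)$. So $X_T(y)=\omega\,\E_{y/\omega}x$ satisfies, uniformly for $\|y\|\le K^{3/2}$,
\begin{equation}\label{eq:XT}
\dd{a_i}{X_T(y)}+\dd{s_i}y\le o(1)\quad(i\in I),\qquad\dd{a_0}{X_T(y)}\le h(y)+b/\sqrt2+o(1).
\end{equation}

Choose $\lambda^\circ\in\Lambda$ that is positive on all of $J$. By \eqref{eq:XT}, each $\dd{a_i}{X_T(y)}$ with $i\in J$ is at most $C_P(1+\|y\|)$, while
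\[
\sum_{i\in J}\lambda_i^\circ\dd{a_i}{X_T(y)}=-\dd{a_0}{X_T(y)}\ge-C_P(1+b+\|y\|).
\]
Hence each of these terms is $O(1+\|y\|)$ in absolute value. Let $\Pi$ be the orthogonal projection onto the span of $\{a_i:i\in J\}$, which contains $a_0$. Then $\|\Pi X_T(y)\|=O(1+\|y\|)$, so Lemma~\ref{lem:band} applies to each coordinate of $\Pi x$. Along a subsequence, $\Pi X_T$ converges to some $X\in\cE_k$. By \eqref{eq:XT}, $X$ satisfies \eqref{eq:kappa} for $i\in J$, with $b/\sqrt2$ in place of $b$. Lemma~\ref{lem:J} gives $\kappa(P)\le b/\sqrt2$.
\end{proof}

\subsection{Evaluating the Constant}
\begin{proof}[Proof of the remaining claims of Theorem~\ref{thm:local}]
Assume $k\ge1$. Note that $\Delta$ is the Euclidean diameter of $S^\top\Lambda$, and $h$ is the support function of this set.

\emph{Upper bound.} Let $x(y)$ be the solution of \eqref{eq:lp} of least norm. By Hoffman's bound, $\|x(y)\|\le C_P\|y\|$. Let $\epsilon$ have a window as its density, and put $X(y)=\E\,x(y-\epsilon)$. Then $X\in\cE_k$, and $X$ satisfies the constraints because $\E\epsilon=0$. For any fixed $\lambda\in\Lambda$, subadditivity of $h$ gives
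\[
\dd{a_0}{X(y)}-h(y)\le\E h(-\epsilon)=\E\big[h(-\epsilon)+\dd\lambda{S\epsilon}\big]\le\Delta\,\E\|\epsilon\| .
\]
As $k\le m$, this gives $\kappa\le C_m\Delta$. From now on we may assume $\Delta>0$.

\emph{Lower bound.} Let $\lambda,\lambda'$ attain the diameter, and let $e=S^\top(\lambda-\lambda')/\Delta$. The set $S^\top\Lambda$ has width $\Delta$ in direction $e$, so $h(te)=\mu t+\Delta|t|/2$ for some $\mu\in\R$. If $X$ satisfies \eqref{eq:kappa}, then $h\le\dd{a_0}X\le h+b$ by \eqref{eq:lp}. The function
\[
G(t)=\frac2\Delta\Big(\dd{a_0}{X(te)}-\mu t-\frac b2\Big)
\]
thus lies in $\cE_1$ and is uniformly within $b/\Delta$ of $|t|$. Hence $b\ge\beta\Delta$.

\emph{Equality for a segment.} Let $\Lambda=[\lambda,\lambda']$. Its midpoint is positive on $J$, so every linear relation among $\{a_i:i\in J\}$ is a multiple of $\lambda-\lambda'$. The segment cannot be extended within $\R_+^I$, so there are $j,j'$ with $\lambda_j>0=\lambda_j'$ and $\lambda'_{j'}>0=\lambda_{j'}$.

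Fix $\eta>0$, and choose $G\in\cE_1$ with $|t|\le G(t)\le|t|+2\beta+2\eta$. With $t=\dd ey$, define slacks $\chi(y)\in\R_+^J$ by
\[
\chi_j=\frac{\Delta(G(t)-t)}{2\lambda_j},\qquad\chi_{j'}=\frac{\Delta(G(t)+t)}{2\lambda'_{j'}},\qquad\chi_i=0\ \text{ otherwise}.
\]
Then $\sum_{i\in J}(\lambda_i-\lambda'_i)(\chi_i+\dd{s_i}y)=-\Delta t+\Delta t=0$. So the equations $\dd{a_i}X=-\chi_i-\dd{s_i}y$, $i\in J$, are solvable. Their least-norm solution is linear in $(\chi,y)$ and therefore belongs to $\cE_k$. It satisfies
\[
\dd{a_0}{X(y)}=\dd\lambda{Sy}+\tfrac\Delta2(G(t)-t),\qquad\text{whereas}\qquad h(y)=\dd\lambda{Sy}+\tfrac\Delta2(|t|-t).
\]
Lemma~\ref{lem:J} gives $\kappa\le(\beta+\eta)\Delta$, and we let $\eta\to0$. Finally, \eqref{eq:slater} shows that $a_i\ne0$ for $i\in I$. So $\Lambda$ has dimension at most one when $m\le2$.
\end{proof}

\subsection{Implementation Issues}
Algorithm~\ref{alg} takes $H$ as an input. If $H$ is unknown, one can use $H=T^{1/8}$. By Lemma~\ref{lem:lp}, the resulting algorithm has violation at most $0$ and excess at most $C/\sqrt{T\log T}$ on every instance satisfying Assumption~\ref{ass:main}, once $T$ is large enough.

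The algorithm stores the sampled functions and integrates a solution map over $m$ variables. It shows what is statistically possible, but it is much more expensive than the primal-dual method of~\cite{myj}. It can be used in the online protocol of that paper, where $w_t$ is submitted before $f_t$ is revealed.

\begin{cor}
Fix $L\ge2$, $m\ge2$, $d\ge2$ and $H\ge3$. Over $\cP(H)$, the minimax value of the larger of the expected regret $\E\sum_{t\le T}[f_t^0(w_t)-f_t^0(w_*)]$ and the expected cumulative violation $\max_i\E\sum_{t\le T}f_t^i(w_t)$ is $\Theta(\sqrt{T/\log T})$. This order is attained with expected cumulative violation at most a constant.
\end{cor}
\begin{proof}
Play $0$ for a constant number of rounds, and afterwards play the output of Algorithm~\ref{alg} on the past samples. Since $\E f^i_t(w_t)=\E\fb_i(w_t)$, summing the bounds of Theorem~\ref{thm:minimax} proves the upper bound. For the lower bound, apply Theorem~\ref{thm:minimax} and Jensen's inequality to the average of the iterates.
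\end{proof}

\section{Conclusion and Open Questions}\label{sec:conclusion}
We have determined how much smoothness and strong convexity improve the rate of~\cite{myj}. They give nothing in high probability. In expectation, with at least two constraints and bounded sensitivity, they give a factor of order $\sqrt{\log T}$. Around each instance, the exact constant is the value of a band-limited approximation problem for the linearized program.

Three questions remain. We treated $m$ as a constant, and the optimal dependence on it is open. The algorithm that attains the exact constant in Theorem~\ref{thm:local} uses the center $P$, and we have not shown that one algorithm attains that constant at all centers. Finally, we do not know whether a first-order method that keeps only a few vectors in memory can reach the rate $1/\sqrt{T\log T}$.

\end{document}
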